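# Choice Probabilities Under the Mallows Model: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the probability that a customer with Mallows preferences chooses a given product from an arbitrary offer set. Désir, Goyal, Jagabathula and Segev expressed this probability as a discrete convolution that can be evaluated in $O(n^2\log n)$ time for $n$ products. We give a short, self-contained proof of their theorem, correcting the indexing in its printed statement. The proof cuts the ranking at the chosen product and counts the inversions across the cut. Each product that is not offered then contributes one linear factor to a polynomial, and the convolution is the result of multiplying these factors. The same polynomial gives all choice probabilities in $O(n^2)$ arithmetic operations, as well as a mixed integer linear program (MIP) of size $O(n^2)$ for the assortment problem.

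## 1 Introduction

A retailer who compares assortments must predict how demand will divide among the products on offer. In a rank-based choice model, each customer draws a ranking and takes the first available product. The probability $\mathbb P(k|S)$ that she takes product $k$ from the offer set $S$ is therefore a sum over exponentially many rankings. For the Mallows model [9], Désir, Goyal, Jagabathula and Segev [2, Theorem 3.2] evaluated this sum in closed form.

Their proof first treats contiguous offer sets by a bijection. For a general offer set, it groups rankings by how many products from each gap of $S$ precede $k$, and then by which products these are. It divides the inversions into three classes, one of which involves quadratic interactions between the gaps. An appendix divides the third class into three further types and applies the contiguous case.

**Our results.** We prove the theorem from a single inversion count. If the products $u_1<\dots<u_t$ fill the first $t$ positions, in any order, they form $\sum_i(u_i-i)$ inversions with the remaining products. For fixed $t$, this count is additive over products, so the sum over all possible initial sets is a coefficient of a product of linear factors (Theorem 3.1). Grouping the factors by gap gives the convolution formula (Theorem 3.2). The gaps play no part in counting inversions, no interactions between them arise, and the contiguous case becomes a consequence.

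Section 3 contains the entire proof of the formula. Section 4 obtains the running time without the fast Fourier transform, and Section 5 derives the MIP.

**Literature review.** The closest work is [2], which has a journal version [3]; our comparisons refer to the text of [2]. Besides the convolution, [2] gives a dynamic program based on repeated insertion. That program computes all choice probabilities in $O(n^3)$ time and leads to an MIP of size $O(n^3)$, but it does not establish the closed form. Haddadan and Ahmadian [5] extend the dynamic programming approach to top-$k$ Mallows models. Feng and Tang [4] obtain simpler choice probabilities by changing the distance between rankings.

Our ingredients are classical. The count across a cut underlies the standard combinatorial treatment of $q$-binomial coefficients [12, Section 1.7]. Closed forms for the Mallows probability of a partial ranking or a prescribed top set appear in [8] and [11, Lemma 11]. The fact that the model restricts to blocks of consecutive indices is also known; see, for example, [1]. Appendix B of [2] itself conditions on the products that precede $k$, and it obtains $q$-binomial coefficients from normalization constants, as we do. Our contribution is to apply the additive count before any division into gaps, which removes the classification of inversions. We prove every fact that we use.

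## 2 Model and problem statement

**Notation.** We identify the products with $[n]=\{1,\dots,n\}$ and write $[i,j]=\{i,\dots,j\}$, which is empty if $j<i$. A ranking $\sigma$ is a list of the products, most preferred first. An inversion of a list is a pair of entries in which the larger comes first, and $\operatorname{inv}$ denotes the number of inversions. Juxtaposition denotes concatenation of lists, and $[z^t]Q$ is the coefficient of $z^t$ in $Q$.

**Mallows model.** Label the products so that the central ranking is $1,2,\dots,n$. Given $\theta\ge0$, put $q=e^{-\theta}$ and
$$\psi(p)=\prod_{s=1}^{p}(1+q+\dots+q^{s-1}),\qquad \psi(p,r)=\psi(r)\,\psi(p-r),$$
with $\psi(0)=1$. Inserting a new largest entry into a list of length $s-1$ adds $0,1,\dots,s-1$ inversions, according to its position. Hence the sum of $q^{\operatorname{inv}}$ over the orderings of any $p$ distinct integers is $\psi(p)$. The Mallows model gives the ranking $\sigma$ probability $q^{\operatorname{inv}(\sigma)}/\psi(n)$.

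**Problem statement.** For $k\in S\subseteq[n]$, we seek the probability $\mathbb P(k|S)$ that $k$ precedes every other member of $S$. In the assortment problem, product $k$ has a price $\rho_k\ge0$, and one product $o$, with $\rho_o=0$, stands for not purchasing. The aim is to solve
$$\max_{S\subseteq[n]:\ o\in S}\ \sum_{k\in S}\rho_k\,\mathbb P(k|S).\tag{1}$$

## 3 Choice probabilities: proof of the closed form

Cut an ordering of $[p]$ into two lists $\alpha$ and $\gamma$, and let $T=\{u_1<\dots<u_t\}$ be the set of entries of $\alpha$. Exactly $u_i-i$ entries of $\gamma$ are smaller than $u_i$. Since $1+\dots+t=t^2/2+t/2$,
$$\operatorname{inv}(\alpha\gamma)=\operatorname{inv}(\alpha)+\operatorname{inv}(\gamma)-\frac{t^2}{2}+\sum_{u\in T}\Big(u-\frac12\Big).\tag{2}$$

**Theorem 3.1 (Product form)** *For every $k\in S\subseteq[n]$,*
$$\mathbb P(k|S)=\frac{q^{k-1}}{\psi(n)}\sum_{t=0}^{n-1}w_t\,[z^t]Q_k(z),\tag{3}$$
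*where*
$$w_t=q^{-t^2/2}\,\psi(t)\,\psi(n-1-t),\qquad Q_k(z)=\prod_{u\in[n]\setminus S}\big(1+q^{\,u-1/2-\mathbb 1[u<k]}\,z\big).$$

**Proof.** Product $k$ is chosen exactly when $\sigma=\alpha k\beta$ and the set $T$ of entries of $\alpha$ is disjoint from $S$. Put $t=|T|$. Since $k$ exceeds $k-1-\sum_{u\in T}\mathbb 1[u<k]$ entries of $\beta$, identity (2) gives
$$q^{\operatorname{inv}(\sigma)}=q^{k-1}\cdot q^{\operatorname{inv}(\alpha)+\operatorname{inv}(\beta)-t^2/2}\cdot\prod_{u\in T}q^{\,u-1/2-\mathbb 1[u<k]}.$$
For fixed $T$, the middle factor sums to $w_t$ over the orderings $\alpha$ and $\beta$. The last factor sums to $[z^t]Q_k$ over the $t$-element subsets $T$ of $[n]\setminus S$. ∎

We now turn to the theorem of [2]. The convolution $h_1\star\dots\star h_M$ of finitely supported sequences is the coefficient sequence of $\prod_m\sum_r h_m(r)z^r$.

**Theorem 3.2 (General offer set [2])** *Let $S=[i_1,j_1]\cup\dots\cup[i_M,j_M]$, where $i_1\le j_1<i_2\le j_2<\dots<i_M\le j_M$. Define the gaps $G_m=[j_m+1,\,i_{m+1}-1]$ for $m<M$ and $G_M=\emptyset$. Put $G=\bigcup_mG_m$ and $C=[i_1,j_M]$. For $k\in[i_\ell,j_\ell]$,*
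$$\mathbb P(k|S)=q^{k-i_1}\,\frac{\prod_{m=1}^{M-1}\psi(|G_m|)}{\psi(|C|)}\;\big(f_0\star\tilde f_1\star\dots\star\tilde f_{\ell-1}\star f_\ell\star\dots\star f_M\big)(|G|),\tag{4}$$
*where the following functions are zero outside the stated ranges:*

- $f_m(r)=\dfrac{q^{\,r(j_m-i_1+1+r/2)}}{\psi(|G_m|,r)}$ *and* $\tilde f_m(r)=q^{-r}f_m(r)$, *for $1\le m\le M$ and $0\le r\le|G_m|$;*

- $f_0(r)=\dfrac{\psi(|C|,|G|-r)\;q^{-(|G|-r)^2/2}}{1+q+\dots+q^{|S|-1+r}}$, *for $0\le r\le|G|$.*

**Proof.** We discard the products outside $C$ and then multiply out $Q_k$.

*Part 1.* Fix the positions of the products outside $C$. Each of them is smaller than all of $C$ or larger than all of $C$. The number of inversions involving them therefore does not depend on how $C$ fills the remaining positions. Thus the induced ordering of $C$ is Mallows with the same $q$. Since (4) is unchanged by a shift of the labels, we may assume that $C=[n]$. Then $i_1=1$ and $G=[n]\setminus S$.

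*Part 2.* Summing $q^{\operatorname{inv}}$ over the orderings of $[p]$, using (2) with the cut after $r$ entries, gives $\psi(p)=\psi(p,r)\,q^{-r^2/2}\,[y^r]\prod_{v=1}^p(1+q^{v-1/2}y)$. This is the $q$-binomial theorem:
$$\prod_{v=1}^{p}\big(1+q^{v-1/2}y\big)=\psi(p)\sum_{r=0}^{p}\frac{q^{r^2/2}}{\psi(p,r)}\,y^r.$$
The factors of $Q_k$ indexed by $u=j_m+v\in G_m$ form such a product with $p=|G_m|$. Here $y=q^{j_m-1}z$ if $m<\ell$, and $y=q^{j_m}z$ if $m\ge\ell$. Consequently,
$$[z^t]Q_k=\Big(\prod_{m=1}^{M-1}\psi(|G_m|)\Big)\big(\tilde f_1\star\dots\star\tilde f_{\ell-1}\star f_\ell\star\dots\star f_M\big)(t),$$
which vanishes for $t>|G|$. For $0\le t\le|G|$, the relation $|S|+|G|=n$ gives
$$f_0(|G|-t)=\frac{\psi(t)\,\psi(n-t)\,q^{-t^2/2}}{1+q+\dots+q^{n-t-1}}=w_t.$$
Substituting the last two displays into (3) yields (4). ∎

Taking $M=1$ recovers the formula for contiguous offer sets, $\mathbb P(k|[i,j])=q^{k-i}/(1+q+\dots+q^{j-i})$, which is Theorem 3.1 of [2].

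**Remark (The printed statement).** Theorem 3.2 corrects two indexing slips in [2] and adds no hypothesis.

First, the gaps printed there include their endpoints in $S$, and $G_M$ is left undefined. The proof in [2] treats the gaps as disjoint from $S$, as we do.

Second, the printed convolution has $\tilde f_\ell$ where (4) has $f_\ell$, although the corresponding sum in the proof in [2] stops at $\ell-1$. To see that the correction is necessary, take $n=3$, $S=\{1,3\}$ and $k=1$. The favorable rankings are $123$, $132$ and $213$, so $\mathbb P(1|S)=(1+2q)/\psi(3)$, in agreement with (4). Using $\tilde f_1$ would give $(2+q)/\psi(3)$.

## 4 Choice probabilities: running time

The product form also gives the algorithmic part of the result, with a better bound. We count arithmetic operations, with $q^{1/2}$ given.

**Theorem 4.1** *For any offer set $S$, all the probabilities $\mathbb P(k|S)$, $k\in S$, can be computed in a total of $O(n^2)$ operations.*

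**Proof.** The required powers of $q^{1/2}$ and the values $\psi(t)$ and $w_t$ can be tabulated in $O(n^2)$ operations. For the smallest $k\in S$, expand $Q_k$ one linear factor at a time, at a cost of $O(n)$ per factor. If $k<k'$ are consecutive members of $S$, only the factors with $k<u<k'$ differ between $Q_k$ and $Q_{k'}$. Their ratio telescopes, so
$$\big(1+q^{k'-3/2}z\big)\,Q_{k'}(z)=\big(1+q^{k-1/2}z\big)\,Q_k(z).$$
Comparing coefficients in increasing degree determines $Q_{k'}$ from $Q_k$ in $O(n)$ operations. Each sum (3) costs another $O(n)$. ∎

## 5 Assortment optimization: a formulation of quadratic size

The MIP in [2] rests on a separate dynamic program and on a guess of the first offered product. With Theorem 3.1, neither is needed. Let $x_k\in\{0,1\}$ indicate whether $k\in S$. Starting from $A_0=1$ and $B_0=0$, define polynomials of degree at most $n$ by
$$\begin{aligned}
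A_k&=\big(1+(1-x_k)\,q^{k-3/2}z\big)A_{k-1},\\
B_k&=\big(1+(1-x_k)\,q^{k-1/2}z\big)B_{k-1}+x_k\,\rho_k\,q^{k-1}A_{k-1},\qquad k\in[n].
\end{aligned}\tag{5}$$
Treat their coefficients as continuous variables and read (5) coefficient by coefficient. The only nonlinear terms have the form $x_kv$, where $v$ is a coefficient. Following the standard linearization [10], replace each such term by a new variable $y$ subject to
$$0\le y\le Ux_k,\qquad 0\le v-y\le U(1-x_k),\tag{6}$$
where $U=\big(1+\sum_k\rho_k\big)\prod_{u=1}^n(1+q^{u-3/2})$.

**Theorem 5.1** *Problem (1) is solved by maximizing $\psi(n)^{-1}\sum_{t=0}^{n-1}w_t\,[z^t]B_n$ subject to $x_o=1$, the linearized equations (5), and (6). This MIP has $n$ binary variables and $O(n^2)$ continuous variables and constraints.*

**Proof.** Fix a binary vector $x$. The constraints (6) force $y=x_kv$, so every feasible solution satisfies (5). Conversely, the polynomials defined by (5) have nonnegative coefficients, and their values at $z=1$ are at most $U$ because $q\le1$. They therefore satisfy (6) with $y=x_kv$. Unrolling (5) gives $B_n=\sum_{k\in S}\rho_kq^{k-1}Q_k$. By (3), the objective is the expected revenue of $S$. ∎

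**Extensions and future work.** For a finite mixture of Mallows models, apply the results to each component, labeled by its own central ranking, and take the weighted sum. In the MIP, the components share the binary variables, and linear constraints on the assortment can be added directly. The constants $w_t$ and $U$ can be very large, and we make no claim about numerical stability or solver performance. It would also be interesting to know whether a product form exists for the generalized Mallows model [6] or for other repeated insertion models [7].
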